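\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\opt}{\text{\sc OPT}}
\newcommand{\alg}{\text{\sc ALG}}
\newcommand{\shared}{{\sc Orient-Shared}}
\newcommand{\lmin}{L_{\min}}
\newcommand{\dur}{\mathrm{dur}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Orienteering with Shared Time Windows: A Cube-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In orienteering with a \emph{shared calendar}, the input is an edge-weighted
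graph (directed or undirected), a time limit $T$, and one list of disjoint
time-windows that applies to every vertex. A walk may travel or wait at any
time, and we maximize the number of distinct vertices that it visits during
the windows. Let $\Gamma$ be the length of the longest gap in the calendar
divided by the length of the shortest window, or $1$ if this is larger. We
show that for every fixed bound on $\Gamma$, the best polynomial time
approximation ratio is $\Theta(\Gamma^{1/3})$, unless P $=$ NP. With
$\alpha=O(1)$ the approximation ratio for ordinary orienteering, we prove the
following.
\begin{itemize}
\item A polynomial time $O(\alpha\Gamma^{1/3})$ approximation when the walk
  may start and end anywhere.
\item When the endpoints are specified, a polynomial time
  $O(\alpha\Gamma^{1/3+\eps})$ approximation for each fixed $\eps>0$, and an
  $O(\alpha\Gamma^{1/3})$ approximation in time $N^{O(\log\log(\Gamma+3))}$,
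  where $N$ is the input length.
\item NP-hardness of approximation within $\Omega(\Gamma^{1/3})$ for each
  fixed, sufficiently large $\Gamma$, even on trees and when all windows have
  the same length.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Orienteering asks for an $s$-$t$ walk of length at most $T$ that visits as
many distinct vertices as possible. In the time-window version, a vertex
counts only if it is visited during its window. Chekuri and Korula~\cite{CK}
studied this version through the ratio $L$ of the longest window to the
shortest. Given an $\alpha$ approximation for orienteering, they obtained an
$O(\alpha\log L)$ approximation when the endpoints of the walk are free. Their
method is to reduce to \emph{modular} instances, which consist of disjoint
time intervals $[R_i,D_i]$ and disjoint sets $V_i$ of vertices, with $V_i$
available throughout the $i$th interval. Modular instances are no harder to
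approximate than orienteering.

What happens if the sets $V_i$ are all \emph{equal}, instead of disjoint? This
is the situation of a vehicle that can drive at any hour but can work only at
certain times, such as business hours, daylight or spells of good weather.
Formally, a \emph{calendar} is an explicit list of disjoint closed windows of
positive length in $[0,T]$. The walk may wait at vertices, and a vertex is
\emph{served} if the walk is there at some time in a window. The reward is the
number of distinct vertices served. We call this problem \shared. Its
endpoints are \emph{specified} if the walk must leave $s$ at time $0$ and
reach $t$ by time $T$, and \emph{free} if we may choose $s$ and $t$. It is
perhaps the simplest case of the multiple-window problem raised at the end
of~\cite{CK}, but we know of no earlier study of its approximability.

All vertices look alike to the calendar, so one might expect an $O(\alpha)$
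approximation, at least when $L=1$. This turns out to be false. The difficulty
comes from the \emph{gaps}, the maximal subintervals of $[0,T]$ that avoid all
windows. Let $g_{\max}$ be the length of the longest gap and $\lmin$ that of
the shortest window, and put
\[ \Gamma=\max\{1,\ g_{\max}/\lmin\}. \]
With free endpoints, shifting a walk in time as in \cite{FW,CK} gives an
$O(\alpha\Gamma)$ approximation. By analogy with $L$, one could hope for
$O(\alpha\log\Gamma)$. We show that the true dependence is the cube root of
$\Gamma$; see Table~\ref{table:results}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Calendar & Endpoints & Polynomial time ratio & NP-hardness on trees\\ \hline
Shared and regular & either & $O(\alpha)$ & --- \\ \hline
Shared & free & $O(\alpha\Gamma^{1/3})$ & $\Omega(\Gamma^{1/3})$\\ \hline
Shared & specified & $O(\alpha\Gamma^{1/3+\eps})$;
  $O(\alpha\Gamma^{1/3})$ for fixed $\Gamma$ & $\Omega(\Gamma^{1/3})$\\ \hline
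One per vertex & free & $O(\alpha\Gamma)$ & $\Omega(\Gamma)$\\ \hline
\end{tabular}
\end{center}
\caption{Bounds proved in this paper. Regular calendars, defined in
Section~\ref{subsec:combine}, include those with the same window every
day.\label{table:results}}
\end{table}

\medskip\noindent{\bf Results:} The algorithms work in directed and undirected
graphs and call an orienteering algorithm as a subroutine. One can take
$\alpha=2+\eps$ in undirected graphs~\cite{CKP} and $\alpha=O(1)$ in directed
graphs~\cite[Theorem 1]{ZX}. Below, $N$ is the input length and all hidden
constants are absolute.
\begin{itemize}
\item With free endpoints, \shared\ has a polynomial time
  $O(\alpha\Gamma^{1/3})$ approximation (Theorem~\ref{thm:free}).
\item With specified endpoints, it has an $O(\alpha\Gamma^{1/3+\eps})$
  approximation in time $N^{O(\log(1/\eps))}$ for every $0<\eps\le1/2$
  (Theorem~\ref{thm:rooted}). The choice $\eps=1/\log(\Gamma+3)$ gives ratio
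  $O(\alpha\Gamma^{1/3})$.
\item For each fixed, sufficiently large $\Gamma$, it is NP-hard to
  approximate within $\Omega(\Gamma^{1/3})$, even on trees with $L=1$
  (Theorem~\ref{thm:hard}).
\end{itemize}

The previous guarantees that apply to \shared\ are the shifting bound and the
$O(\log\opt)$ approximation of Belgi and Nutov~\cite[Corollary 11]{BN} for
arbitrary multiple windows. Our ratio improves on the former as $\Gamma$
grows, and on the latter when $\Gamma=o(\log^3\opt)$. The only previous
hardness of approximation that we know of is the APX-hardness inherited from
orienteering~\cite{Blum}.

The exponent arises as follows. Suppose that an optimal walk earns its reward
in a fraction $\delta$ of the time. If $\delta$ is small, we can skip enough
vertices to afford waiting out a gap whenever necessary, and we lose a factor
of about $\delta\Gamma$. If $\delta$ is large, we take the vertices served at
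the most clustered half of these times and serve them at the most spread-out
half. This loses about $\delta^{-1/2}$. The two losses agree at
$\delta=\Gamma^{-2/3}$.

\medskip\noindent{\bf Related Work:} For one window per vertex, Bansal et
al.~\cite{Bansal} gave an $O(\log^2 n)$ approximation in undirected graphs
with $n$ vertices, and Frederickson and Wittman~\cite{FW} gave a constant
ratio for equal lengths and free endpoints. Zhao and Xiao~\cite{ZX} recently
obtained the ratio $O(\sqrt{\log n/\log\log n})$ and showed that it is optimal
unless NP $\subseteq$ SUBEXP. For multiple windows, the logarithmic ratio
of~\cite{BN} was first achieved in quasi-polynomial time by Chekuri and
P\'al~\cite{CP}, and Garg, Khanna and Kumar~\cite{GKK} proved super-constant
hardness on trees. These lower bounds concern problems in which different
vertices may have different windows.

We borrow several ideas. Cutting a walk according to distance from its start
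is due to Blum et al.~\cite{Blum}, and treating the two ends of a walk
separately goes back to~\cite{Bansal}. Our dynamic program is the one for
modular instances~\cite{CK}, with the partition guessed along the way.
Lemma~\ref{lem:dense} uses the classical Calder\'on--Zygmund selection of
maximal dyadic intervals. The first stage of our lower bound
(Lemma~\ref{lem:appoint}) has the same plan as the hardness proof
in~\cite{ZX}: nested time blocks are mapped to nested clusters, and coloring
errors force collisions. Recursive constructions of this kind go back to
Halperin and Krauthgamer~\cite{HK}. We need a version with particular
properties, so we prove it in full. The main new ingredient of the lower bound
is the second stage, which replaces individual windows by geometry.

\section{Preliminaries and General Techniques}
\label{sec:prelims}

Logarithms are to base $2$. Input lengths and times are nonnegative integers.
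Let $d$ be the shortest path distance, truncated at $T+1$ so that it is
finite. We rescale so that $\lmin=1$; every gap then has length at most
$\Gamma$. The images of the integers under this scaling are \emph{grid times}.

A \emph{schedule} $P$ is a sequence of visits $(x_1,t_1),\dots,(x_p,t_p)$ in
which the vertices are distinct, each $t_i$ is a grid time in a window, and
$t_{i+1}-t_i\ge d(x_i,x_{i+1})$. Grid times suffice, because each vertex can
be served as early as possible. The reward of $P$ is $|P|=p$ and its duration
is $\dur(P)=t_p-t_1$. Its \emph{width} is the least number of closed intervals
of length $2$ that cover its times. Any subsequence of a schedule is a
schedule.

Given a sequence of distinct vertices and a time interval $J$, we can find in
polynomial time a longest subsequence that can be scheduled within $J$: for
each last vertex and each reward, compute the earliest finishing time. We call
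this \emph{pruning} the sequence.

For the analysis only, cut each window into \emph{slots} of length $1$, except
that its last slot has length in $[1,2)$. Assign each visit to one slot
containing it. The left endpoint of a slot is its \emph{start}. Distinct
starts are at least $1$ apart. Since $\Gamma+2\le3\Gamma$,
\begin{equation}\label{eq:start}
\text{every closed subinterval of $[0,T]$ of length $3\Gamma$ contains a start.}
\end{equation}

\subsection{The general framework}

Our basic step is to ignore the calendar, solve orienteering in a distorted
metric, and prune the answer. For $\sigma,\beta\ge1$ define
\[ f_{\sigma,\beta}(y)=\min\{y,\sigma\}+y/\beta,\qquad
   c_{\sigma,\beta}(x,x')=f_{\sigma,\beta}(d(x,x')). \]
The function $f_{\sigma,\beta}$ is increasing and subadditive. Hence
$c_{\sigma,\beta}$ satisfies the triangle inequality, and it is symmetric if
$d$ is. By trying all endpoints, we can $\alpha$-approximate the largest
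number of distinct vertices in a sequence whose $c_{\sigma,\beta}$-length is
within a given budget.

If the times of a nonempty schedule are covered by $m$ intervals of length
$y$, then its visits form at most $m$ consecutive groups, each of duration at
most $y$. Therefore
\begin{equation}\label{eq:cover}
\sum_i\min\{d(x_i,x_{i+1}),\sigma\}\le m(y+\sigma)-\sigma .
\end{equation}
So clustered times yield short sequences. In the other direction, spread-out
times can accommodate \emph{any} short sequence.

\begin{lemma}\label{lem:pack}
Let $K$ be a nonempty set of slots such that, for all $y\ge1$, each interval
$[a,a+y)$ contains at most $Cf_{\sigma,\beta}(y)$ starts of $K$. From any
sequence of distinct vertices of $c_{\sigma,\beta}$-length at most $\Lambda$,
a fraction $1/(1+C\Lambda/|K|)$ of the vertices can be scheduled, in order, in
the slots of $K$.
\end{lemma}
\begin{proof}
Split the sequence into at most $1+C\Lambda/|K|$ consecutive parts, each of
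$c_{\sigma,\beta}$-length less than $|K|/C$, and keep the part with the most
vertices. Cut it greedily into maximal pieces of $d$-length at most $1$. Begin
the first piece at the first start of $K$.

A piece that begins at a start $a$ is finished within that slot. The walk then
reaches the next piece at a time $a+y$, where $y>1$ by maximality. Begin that
piece at the first start of $K$ that is at least $a+y$. This uses up the
starts in $[a,a+y)$, of which there are at most $Cf_{\sigma,\beta}(y)$. By
subadditivity these quantities sum to less than $|K|$, so we never run out of
starts.
\end{proof}

\subsection{A dynamic program for schedules of small excess}

This subsection is needed only for specified endpoints. A \emph{sub-problem}
$(X,u,a,v,b)$ consists of a vertex set $X$, vertices $u,v$, and grid times
$a,b\in[0,T]$ with $a+d(u,v)\le b$. A schedule \emph{fits} it if its vertices
lie in $X$, $a+d(u,x_1)\le t_1$, and $t_p+d(x_p,v)\le b$. The empty schedule
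always fits. An algorithm for sub-problems must return a schedule that fits,
and the original instance is the sub-problem $(V,s,0,t,T)$.

\begin{definition}
An algorithm for sub-problems is \emph{$(B,\rho)$-good} if every schedule $P$
has a subsequence $Z(P)$ of width at most $2\,\dur(P)/B^2$ such that, on every
sub-problem that $P$ fits, the algorithm earns at least $(|P|-|Z(P)|)/\rho$.
\end{definition}

A \emph{potential} is one of the $2n$ functions $d(z,\cdot)$ and
$-d(\cdot,z)$, for $z\in V$. Every potential $\phi$ satisfies
$\phi(x')-\phi(x)\le d(x,x')$. The \emph{$\phi$-excess} of a schedule $P$ is
$\dur(P)-(\phi(x_p)-\phi(x_1))$.

\begin{lemma}\label{lem:dp}
Let $\cA$ be $(B,\rho)$-good. There is an algorithm for sub-problems, running
in polynomial time apart from its calls to $\cA$, with the following property.
If $P$ has $\phi$-excess at most $E$ for a potential $\phi$, then $P$ has a
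subsequence $Z$ of width at most $4E/B^2$ such that, on every sub-problem that
$P$ fits, the algorithm earns at least $(|P|-|Z|)/\rho$.
\end{lemma}
\begin{proof}
Cut $P$ after visit $i$ whenever
$\max_{i'\le i}\phi(x_{i'})<\min_{i''>i}\phi(x_{i''})$. The resulting
\emph{segments} occupy disjoint, increasing ranges of $\phi$.

We claim that their durations sum to at most $2E$. The numbers
$g_i=t_i-\phi(x_i)$ are nondecreasing, and $g_p-g_1\le E$. Each uncut step
$(i,i+1)$ lies in an index interval $[i',i'']$ with
$\phi(x_{i'})\ge\phi(x_{i''})$, and hence with
$t_{i''}-t_{i'}\le g_{i''}-g_{i'}$. A minimal family of such intervals
covering the uncut steps covers no step more than twice. This proves the
claim. Let $Z$ be the union of $Z(S)$ over the segments $S$; its width is at
most $4E/B^2$.

On input $(X,u,a,v,b)$, the algorithm runs a dynamic program for each
potential. A state $(y,\theta,r)$ stores the earliest time $e$ found so far at
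which a walk can be at $y$ after collecting at least $r$ vertices of $X$, all
of potential at most $\theta$. The initial state $(u,-\infty,0)$ has time $a$,
and states are processed in increasing order of $\theta$.

A transition chooses a vertex $y'$, a value $\theta'>\theta$ of $\phi$, and an
integer $0\le r'\le n$. Let $X'=\{x\in X:\theta<\phi(x)\le\theta'\}$. Call a
grid time $b'\in[e+d(y,y'),b]$ \emph{successful} if $\cA$ earns at least $r'$
on $(X',y,e,y',b')$. If $b$ is successful, binary search finds a successful
time that either is the first in the range or immediately follows an
unsuccessful one. We offer this time to the state $(y',\theta',r+r')$. Success
need not be monotone in $b'$. We use only that if all times from $b^*$ onward
are successful, then the search returns a time at most $b^*$.

The output comes from the state of largest reward with $e+d(y,v)\le b$. The
sets $X'$ used on the way to this state are disjoint, so the concatenated
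answers of $\cA$ form a schedule that fits.

Now suppose that $P$ fits the input. For each segment $S$ in turn, let
$(y',t')$ be its last visit, let $\theta'$ be its largest potential, and let
$r'=\ceil{(|S|-|Z(S)|)/\rho}$. By induction, the time $e$ of the current state
is at most the time of the last visit before $S$, or equals $a$ if $S$ is the
first segment. So $S$ fits $(X',y,e,y',b')$ for every $b'\ge t'$, and the next
state receives a time at most $t'$. The final state has reward at least
$(|P|-|Z|)/\rho$.
\end{proof}

\section{The Algorithms}
\label{sec:algos}

We begin with free endpoints. We then use the same routine to build
$(B,\rho)$-good algorithms, and finally apply these to specified endpoints.

\subsection{An $O(\alpha\Gamma^{1/3})$-approximation with free endpoints}

The next lemma does not involve $\Gamma$. It says that, for any calendar, we
can compete with a schedule outside its busiest slots.

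\begin{lemma}\label{lem:dense}
Let $X\subseteq V$, and let $J$ be a time interval that contains every window
it meets. In polynomial time we can find a schedule on $X$ within $J$ whose
reward $\alg$ has the following property. For every $B\ge1$, every schedule
$P$ on $X$ within $J$ has at most $O(\alpha B)\cdot\alg$ visits outside its
$\floor{|J|/B^2}$ busiest slots.
\end{lemma}
\begin{proof}
For all powers of two $\sigma,\beta\in[1,2|J|]$, solve orienteering on $X$ in
the metric $c_{\sigma,\beta}$ with budget $20|J|/\beta$, and prune the answer.
Return the best schedule found.

Let $w_1\ge w_2\ge\cdots$ be the numbers of visits of $P$ in the slots of $J$.
There are at most $|J|$ such slots. We show that
\begin{equation}\label{eq:rank}
w_m\le 804\,\alpha\,\alg\cdot |J|^{1/2}\,m^{-3/2}\qquad\text{for every } m.
\end{equation}
The lemma follows by summing over $m>|J|/B^2$, since
$\sum_{m\ge m_0}m^{-3/2}\le3m_0^{-1/2}$ for every integer $m_0\ge1$.

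Let $S$ be the set of the $m$ busiest slots, and let $\beta$ be the power of
two with $|J|\le\beta^2m<4|J|$. A \emph{dyadic} interval has the form
$[iy,(i+1)y)$, where $i$ is an integer and $y\ge1$ is a power of two. Call it
\emph{heavy} if it contains at least $y/\beta$ starts of $S$. Each start of
$S$ lies in a heavy interval of length $1$, and no heavy interval is longer
than $\beta m\le2|J|$. The \emph{scale} of a slot of $S$ is the length of the
largest heavy interval containing its start. Let $\sigma$ be a median scale.
Let $S^+$ and $S^-$ consist of the slots of scale at least $\sigma$ and at
most $\sigma$, respectively. Each has at least $m/2$ members.

\emph{The vertices served in $S^+$ form a short sequence.} The maximal heavy
intervals are disjoint, so their total length is at most $\beta m$. Hence the
starts of $S^+$ lie in at most $\beta m/\sigma$ dyadic intervals of length
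$\sigma$. The slots themselves are covered by equally many intervals of length
$\sigma+2\le3\sigma$. By \eqref{eq:cover}, the visits of $P$ in $S^+$ have
$c_{\sigma,\beta}$-length at most
\[ 4\beta m+|J|/\beta\ \le\ 5\beta m\ \le\ 20|J|/\beta . \]
There are at least $mw_m/2$ such visits. So the call with parameters
$\sigma,\beta$ returns at least $mw_m/(2\alpha)$ vertices, in a sequence of
length at most $20|J|/\beta\le20\beta m$.

\emph{The slots of $S^-$ are spread out.} Consider an interval $[a,a+y)$ with
$y\ge1$. If $y\le\sigma$, it contains at most
$\ceil{y}\le2f_{\sigma,\beta}(y)$ starts. Suppose that $y>\sigma$. A dyadic
interval of length $2\sigma$ that contains a start of $S^-$ is not heavy, so
it contains fewer than $2\sigma/\beta$ of them. Thus the number of starts of
$S^-$ in $[a,a+y)$ is at most
\[ \Bigl(\frac{y}{2\sigma}+2\Bigr)\frac{2\sigma}{\beta}\ \le\ \frac{5y}{\beta}
   \ \le\ 5f_{\sigma,\beta}(y). \]

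Apply Lemma~\ref{lem:pack} with $K=S^-$, $C=5$ and $\Lambda=20\beta m$.
Pruning loses a factor of at most $1+200\beta\le201\beta$. Therefore
$\alg\ge mw_m/(402\alpha\beta)$, which gives \eqref{eq:rank}.
\end{proof}

\begin{theorem}\label{thm:free}
\shared\ with free endpoints has a polynomial time $O(\alpha\Gamma^{1/3})$
approximation.
\end{theorem}
\begin{proof}
We return the better of two schedules. The first comes from
Lemma~\ref{lem:dense} with $X=V$ and $J=[0,T]$. Taking $B=\Gamma^{1/3}$, it
competes with all of an optimal schedule except a subsequence $Z$ of width at
most $T/\Gamma^{2/3}$.

By \eqref{eq:cover}, the $c_{1,\Gamma}$-length of $Z$ is at most
$3T/\Gamma^{2/3}+T/\Gamma$. For the second schedule, solve orienteering in
this metric with budget $\Lambda=\ceil{4T/\Gamma^{2/3}}$ and prune. Before
pruning we have at least $|Z|/\alpha$ vertices, and
$\Lambda\le5T/\Gamma^{2/3}$ because $T\ge\Gamma$.

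Using \eqref{eq:start}, form $K$ by choosing one start in each interval
$[4\Gamma i,4\Gamma i+3\Gamma]\subseteq[0,T]$, for $i=0,1,\dots$; if there is
no such interval, choose any one start. Then $|K|\ge T/(8\Gamma)$, and the
chosen starts are at least $\Gamma$ apart. Lemma~\ref{lem:pack} applies with
$C=1$, so pruning loses a factor of at most $1+40\Gamma^{1/3}$.
\end{proof}

\subsection{Good algorithms for sub-problems}

Lemma~\ref{lem:dense} may move a visit to a very different time, and specified
endpoints can make this impossible. However, the visits that cannot be moved
far lie in parts of the schedule that have small excess. We handle those parts
recursively.

The base of the recursion is the \emph{one-window algorithm}. For each window
$[R,D]$ and each $x,y\in X$, it solves $x$-$y$ orienteering on $X$ with budget
\[ \min\{D,\ b-d(y,v)\}-\max\{R,\ a+d(u,x)\}, \]
whenever this is at least $d(x,y)$, and it returns the best answer. If $P$
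fits the sub-problem, this earns at least a $1/\alpha$ fraction of the reward
of $P$ in any one window.

The one-window algorithm is $(1,2\alpha)$-good. Indeed, if $\dur(P)<1$, then
$P$ meets at most two windows and we take $Z(P)$ empty. Otherwise $P$ has
width at most $2\,\dur(P)$ and we take $Z(P)=P$.

\begin{lemma}\label{lem:step}
Let $B\ge B'\ge1$. From a $(B',\rho)$-good algorithm we obtain a
$\bigl(B,\ 2\rho+O(\alpha B^3/B'^2)\bigr)$-good algorithm that runs in
polynomial time apart from its calls to the given one.
\end{lemma}
\begin{proof}
On input $(X,u,a,v,b)$, return the best schedule produced by the following:
\begin{enumerate}
\item the one-window algorithm;
\item the algorithm of Lemma~\ref{lem:dp};
\item for each interval $J=[R,D]$ from the beginning of a window to the end of
  the same or a later window, the algorithm of Lemma~\ref{lem:dense} on $J$
  and
  \[ X_J=\{x\in X:\ a+d(u,x)\le R,\ \ D+d(x,v)\le b\}. \]
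\end{enumerate}
Every schedule on $X_J$ within $J$ fits the sub-problem. Let $\alg$ be the
reward returned.

Let $P$ fit the sub-problem. If $\dur(P)=0$, step 1 suffices. Otherwise put
$\lambda=\dur(P)B'^2/(8B^2)$ and
\[ \lag_i=t_i-t_1-d(x_1,x_i),\qquad \lead_i=t_p-t_i-d(x_i,x_p). \]
The lags are nondecreasing and the leads are nonincreasing. The visits with
$\lag_i\le\lambda$ form a prefix whose excess for $d(x_1,\cdot)$ is at most
$\lambda$. The other visits with $\lead_i\le\lambda$ form a suffix whose
excess for $-d(\cdot,x_p)$ is at most $\lambda$. By Lemma~\ref{lem:dp}, each
of these two parts has at most $\rho\cdot\alg$ visits outside a subsequence of
width at most $4\lambda/B'^2=\dur(P)/(2B^2)$.

The remaining \emph{middle} visits have both lag and lead above $\lambda$.
Divide $[t_1,t_p]$ into $\ceil{\dur(P)/\lambda}\le9B^2/B'^2$ intervals of
length at most $\lambda$, and let $I$ be one of them. At most two windows meet
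$I$ without being contained in it, and by step 1 they hold at most
$2\alpha\cdot\alg$ visits. Let $J=[R,D]$ be the smallest interval containing
the windows inside $I$, if there are any. A middle visit $(x_i,t_i)$ in $J$
satisfies
\begin{align*}
a+d(u,x_i)&\le t_1+d(x_1,x_i)<t_i-\lambda\le R,\\
D+d(x_i,v)&\le t_i+\lambda+d(x_i,x_p)+d(x_p,v)<t_p+d(x_p,v)\le b .
\end{align*}
Hence $x_i\in X_J$. By Lemma~\ref{lem:dense}, all but $O(\alpha B)\cdot\alg$
of the middle visits in $J$ lie in a subsequence of width at most $|I|/B^2$.

Let $Z(P)$ be the union of all these subsequences. It does not depend on the
sub-problem, and its width is at most $2\,\dur(P)/B^2$. At most
$(2\rho+O(\alpha B^3/B'^2))\cdot\alg$ visits lie outside it.
\end{proof}

\subsection{Combining the pieces: specified endpoints}
\label{subsec:combine}

It remains to collect the subsequence that a good algorithm ignores. We do so
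by spending spare time on waiting.

\begin{lemma}\label{lem:sparse}
There is a polynomial time algorithm for $(V,s,0,t,T)$ with the following
property. Suppose that a schedule $Z$ of width $m$ fits, and that the walk
from $s$ through the vertices of $Z$ to $t$ has length at most $T-E$, where
$E>0$. Then the algorithm earns
$\Omega\bigl(|Z|/(\alpha(1+m\Gamma/E))\bigr)$.
\end{lemma}
\begin{proof}
We return the better of the one-window answer and the following schedule.
Solve $s$-$t$ orienteering in the metric $c=d+3\Gamma\min\{d,1\}$ with budget
$T-3\Gamma$, if this is feasible. Cut the answer greedily into maximal pieces
of $d$-length at most $1$, and wait for a slot to start before each piece. The
number of pieces is at most one more than the sum of $\min\{d,1\}$ along the
answer. So the travel time, plus $3\Gamma$ for each piece, is at most $T$. By
\eqref{eq:start}, every vertex of the answer is served and $t$ is reached in
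time.

Split $Z$ into at most $m$ consecutive groups of duration at most $2$. Each
group meets at most three windows. If $E<15\Gamma$, the one-window algorithm
loses a factor of at most $3m\alpha\le45\alpha m\Gamma/E$.

Otherwise let $\mu=\floor{E/(15\Gamma)}\ge E/(30\Gamma)$. Some stretch of at
most $\mu$ consecutive groups contains at least
$|Z|/\ceil{m/\mu}\ge|Z|/(1+30m\Gamma/E)$ visits. By \eqref{eq:cover}, the walk
from $s$ through these vertices to $t$ has $c$-length at most
$T-E+3\Gamma(3\mu+1)\le T-3\Gamma$. It is therefore a candidate in the
orienteering call.
\end{proof}

\begin{prop}\label{prop:good}
A $(B,\rho)$-good algorithm gives an $O(\rho+\alpha+\alpha\Gamma/B^2)$
approximation for \shared\ with specified endpoints, in polynomial time apart
from the calls to it.
\end{prop}
\begin{proof}
Return the better of the schedules from Lemmas~\ref{lem:dp}
and~\ref{lem:sparse}. For an optimal schedule, now define
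$\lag_i=t_i-d(s,x_i)$ and $\lead_i=T-t_i-d(x_i,t)$. Both are nonnegative. The
visits with $\lag_i\le\lead_i$ form a prefix.

Suppose that this prefix has at least $\opt/2$ visits, and let $E$ be its last
lag. Its excess for $d(s,\cdot)$ is at most $E$. By Lemma~\ref{lem:dp}, we
earn a $1/\rho$ fraction of its reward outside a subsequence $Z$ of width
$m\le4E/B^2$. If $Z$ is nonempty, then $E>0$. The last visit of $Z$ has lead
at least $E$, so the walk from $s$ through $Z$ to $t$ has length at most
$T-E$. Lemma~\ref{lem:sparse} earns
$\Omega(|Z|/(\alpha(1+4\Gamma/B^2)))$, as required.

If the suffix is the larger part, argue in the same way with $E$ its first
lead and the potential $-d(\cdot,t)$. In this case the first visit of $Z$ has
lag at least $E$.
\end{proof}

\begin{theorem}\label{thm:rooted}
For $0<\eps\le1/2$, \shared\ with specified endpoints has an
$O(\alpha\Gamma^{1/3+\eps})$ approximation that runs in time
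$N^{O(\log(1/\eps))}$. The hidden constants do not depend on $\eps$.
\end{theorem}
\begin{proof}
Let $e_0=0$, $e_1=\max\{1,\frac\eps2\log\Gamma\}$, and $e_{i+1}=\frac54e_i$
for $i\ge1$. Put $B_i=\max\{1,2^{-e_i}\Gamma^{1/3}\}$, and let $j$ be the
first index with $B_j=1$. Then $j=O(\log(1/\eps))$. Start from the one-window
algorithm and apply Lemma~\ref{lem:step} $j$ times. The result runs in time
$N^{O(j+1)}$ and is $(\Gamma^{1/3},\rho)$-good, where
\[ \rho=O(\alpha)\Bigl(2^j+\sum_{i<j}2^iB_i^3/B_{i+1}^2\Bigr). \]
The term for $i=0$ is at most $4^{e_1}\Gamma^{1/3}\le4\Gamma^{1/3+\eps}$. For
$i\ge1$, the term is at most $2^{i-e_i/2}\Gamma^{1/3}$. These terms sum to
$O(\Gamma^{1/3})$, because $e_i\ge(5/4)^{i-1}$. Finally, if $j\ge1$, then
$2^j$ is at most twice the last term. Now apply Proposition~\ref{prop:good}.
\end{proof}

Long gaps are harmless if they are evenly spaced. Call a calendar
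\emph{regular} if $L\le2$ and every gap between two windows has length at
least $g_{\max}/2$.

\begin{prop}
On regular calendars, \shared\ has a polynomial time $O(\alpha)$
approximation, with free or specified endpoints.
\end{prop}
\begin{proof}
The windows begin at least $\Gamma/2$ apart, so a schedule $P$ meets at most
$2+2\,\dur(P)/\Gamma$ of them. If $\dur(P)<\Gamma$, this is at most $4$.
Otherwise $P$ has width at most $4\,\dur(P)/\Gamma$. Hence the one-window
algorithm is $(\sqrt{\Gamma/2},4\alpha)$-good, and
Proposition~\ref{prop:good} applies. For free endpoints, try all $s$ and $t$.
\end{proof}

\section{The Lower Bound}
\label{sec:hard}

We first prove hardness for a problem in which times and vertices have types,
and a visit counts only if the types agree. We then enforce the types with one
calendar. We use the following consequence of the PCP theorem, due to
Petrank~\cite{Petrank}. There is a constant $\delta\in(0,1)$ for which it is
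NP-hard to distinguish $3$-colorable graphs (\emph{yes-instances}) from graphs
in which every $3$-coloring leaves at least a $\delta$ fraction of the edges
monochromatic (\emph{no-instances}).

\subsection{Appointments with types}

\begin{lemma}\label{lem:appoint}
Fix $\eps\in(0,1)$. From a graph $H$ we can construct the following in
polynomial time:
\begin{itemize}
\item a tree with at most $2k$ vertices, whose edge lengths are positive
  multiples of $1/2$ and whose $k$ leaves, called \emph{points}, are at
  distance at least $1$ from each other;
\item $k$ distinct integers in $[0,3k)$, called \emph{appointments};
\item a \emph{type} for each point and each appointment.
\end{itemize}
If $H$ is a yes-instance, there is a type-preserving bijection $\psi$ from
appointments to points with $d(\psi(a),\psi(a'))\le|a-a'|$ for all $a,a'$. If
$H$ is a no-instance, every type-preserving partial map $\psi$ from
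appointments to points with $d(\psi(a),\psi(a'))\le3|a-a'|$ on its domain has
at most $\eps k$ points in its image.
\end{lemma}
\begin{proof}
Let $F$ be the edge set of $H$, and choose a prime $p\in[2|F|,4|F|]$. The set
$Y$ of \emph{variables} consists of the vertices of $H$, the edges of $H$, and
three further elements $z_1,z_2,z_3$. We list $p$ triples of variables,
indexed by $\mathbb{F}_p$. There is one triple $\{v,w,vw\}$ for each edge
$vw$, and all the others equal $\{z_1,z_2,z_3\}$.

A coloring $Y\to\{1,2,3\}$ is \emph{anchored} if each $z_c$ has color $c$. A
triple is \emph{rainbow} if it receives all three colors. In a yes-instance,
some anchored coloring makes every triple rainbow. In a no-instance, every
anchored coloring has at least $p/2$ rainbow triples and at least $\delta p/4$
other triples.

\smallskip\noindent\emph{Blocks and clusters.} Put $\gamma=\delta/48$, and fix
an integer $h>(16/\gamma)(2/\eps)^{5/2}$. We build a hierarchy of
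\emph{blocks} and a hierarchy of \emph{clusters}, both with levels
$0,\dots,h$. Level $j$ has $k_j$ blocks and $k_j$ clusters, where $k_0=1$.

To build level $j$, let $U_j=\mathbb{F}_p^{\nu}$, where $\nu$ is least with
$p^{\nu-1}\ge k_{j-1}$. Give the blocks $\tau$ of level $j-1$ distinct linear
forms $\pi_\tau:U_j\to\mathbb{F}_p$ with first coefficient $1$. For uniform
$u\in U_j$, the values $\pi_\tau(u)$ are uniform and pairwise independent. For
every $r\in\{1,\dots,h|Y|\}$ and $u\in U_j$, create the following children.
\begin{itemize}
\item Each cluster of level $j-1$ gets, for each color $c$, two children of
  color $c$. One is labeled $(r,u)$ and the other $(r,u,c)$.
\item Each block $\tau$ of level $j-1$ gets three children labeled $(r,u)$,
  one \emph{owned} by each variable of the triple with index $\pi_\tau(u)$.
  For each color $c$, it also gets a child labeled $(r,u,c)$ and owned by
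  $z_c$.
\end{itemize}
Thus $k_j=6h|Y||U_j|k_{j-1}\le6h|Y|p^2k_{j-1}^2$, and $k=k_h$ is polynomial in
the size of $H$. The children of a block that have the same owner and the same
$r$ form a \emph{run}. A run at level $j$ has at most $2|U_j|$ members. The
type of a block or cluster of level $h$ is the sequence of labels on its path
from the root.

\smallskip\noindent\emph{Times and distances.} A block of level $j$ occupies a
time interval of length $\lambda_j$, where $\lambda_h=1$ and the root begins
at $0$. Within a block of level $j-1$, lay out the children owner by owner,
keeping each run contiguous. After each owner insert a pause of length
$\Delta_j=6|U_j|\lambda_j$. Then
$\lambda_{j-1}=(1+1/h)(k_j/k_{j-1})\lambda_j$, so $\lambda_0<3k$. The
appointments are the blocks of level $h$, identified with their starting
times.

The points are the clusters of level $h$. Two distinct points are at distance
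$\Delta_j$ if $j$ is the first level at which their ancestors differ in color,
and at distance $\Delta_{h+1}=1$ if there is no such level. (A node counts as
its own ancestor.) We have $\Delta_1>\dots>\Delta_{h+1}$. So these distances
are realized by a tree that has the points at height $0$ and a vertex at
height $\Delta_{j+1}/2$ for each color sequence of length $j\le h$. It has at
most $6^h\le k$ internal vertices.

Any assignment of colors to all the runs defines a partial map $\Phi$ from
blocks to clusters, as follows. The root goes to the root. If $\Phi(\tau)=x$,
a child of $\tau$ goes to the child of $x$ that has the same label and the
color of its run, provided that such a child exists.

\smallskip\noindent\emph{Yes-instances.} Take an anchored coloring with all
triples rainbow, and give each run the color of its owner. Then $\Phi$ is a
label-preserving bijection at every level. Let $\psi$ be its restriction to
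level $h$. If $\psi(a)$ and $\psi(a')$ differ in color at level $j$, then the
level-$j$ ancestors of $a$ and $a'$ have different owners. A pause of length
$\Delta_j$ therefore separates them. Hence $d(\psi(a),\psi(a'))\le|a-a'|$.

\smallskip\noindent\emph{No-instances.} Let $\psi$ be as in the statement. Two
appointments in one run of level $j$ differ by less than
$2|U_j|\lambda_j=\Delta_j/3$. So their images, if defined, have the same color
at level $j$. Give the run this color, or an arbitrary color if $\psi$ is
undefined on the whole run. By induction on the level, the resulting map
$\Phi$ sends the ancestors of $a$ to those of $\psi(a)$. Thus $\Phi$ extends
$\psi$.

Fix a cluster $x$ of level $j-1$ with $m\ge1$ preimages. Let $\xi$ be the
number of preimages of a uniformly random child of $x$. Clearly $\Ex\xi\le m$
and $\xi\le3m$. We claim that
\begin{equation}\label{eq:var}
\Ex(\xi-m)^2\ge\gamma .
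\end{equation}
Condition on the index $r$ of the child. For each preimage $\tau$ of $x$, the
runs with this index give a coloring $\chi_\tau$ of $Y$. If some
$\chi_\tau(z_c)\ne c$, then $\xi\le m-1$ for all the children labeled
$(r,u,c)$. These form a sixth of the children with index $r$, so
\eqref{eq:var} holds.

Otherwise every $\chi_\tau$ is anchored. Let $y_{\tau,c}(u)$ be the number of
variables of the triple with index $\pi_\tau(u)$ to which $\chi_\tau$ gives
color $c$. The child of color $c$ labeled $(r,u)$ has
$\sum_\tau y_{\tau,c}(u)$ preimages. Fix one preimage $\tau_0$. By pairwise
independence,
\[ \Ex_u\Bigl(\sum_\tau y_{\tau,c}-m\Bigr)^2
   \ \ge\ \sum_\tau\Var\,y_{\tau,c}
   \ \ge\ \Pr[y_{\tau_0,c}=1]\,\Pr[y_{\tau_0,c}\ne1]
   \ \ge\ \tfrac12\Pr[y_{\tau_0,c}\ne1]. \]
Summed over $c$, the right side is at least $\delta/8$. For each $c$ the
children considered form a sixth of the total, so \eqref{eq:var} holds again.

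Now use the identity
\[ \sqrt\xi=\frac{\xi+m}{2\sqrt m}
   -\frac{(\xi-m)^2}{2\sqrt m\,(\sqrt\xi+\sqrt m)^2}. \]
Since $(\sqrt\xi+\sqrt m)^2\le8m$, we get
$\Ex\sqrt\xi\le\sqrt m-\gamma/(16m^{3/2})$.

Let $\xi_j$ be the number of preimages of a uniformly random cluster of level
$j$. Then $\xi_0=1$ and $\Ex\xi_j\le1$. If a cluster has no preimage, neither
do its children. Suppose that $\Pr[\xi_h\ge1]>\eps$. Then
$\Pr[\xi_j\ge1]>\eps$ for every $j$, and Markov's inequality gives
$\Pr[1\le\xi_j\le2/\eps]\ge\eps/2$. Hence
\[ \Ex\sqrt{\xi_{j+1}}\ \le\ \Ex\sqrt{\xi_j}-(\gamma/16)(\eps/2)^{5/2}
   \qquad(0\le j<h). \]
By the choice of $h$ this makes $\Ex\sqrt{\xi_h}$ negative, a contradiction.
\end{proof}

\subsection{Keys and locks}

To enforce the types, we need many patterns of windows, each suited to one
pattern of vertices and to no other. Their density must not fall as their
number grows. Two forbidden digits achieve this.

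Let $B,q\ge2$ be integers, and put $Q=B^{2q}$ and $W=Q/B^2$. For $0\le i<q$,
let $A_i$ be the set of integers in $[0,Q)$ whose base-$B$ digits in positions
$i$ and $2q-1-i$ are both zero. (Position $0$ is the least significant.) Then
$|A_i|=W$. \emph{Lock $i$} is a path whose vertices are the elements of $A_i$,
at their distances on the real line. \emph{Key $i$}, begun at time $b$,
consists of the windows $[b+y,\,b+y+\frac12]$ for $y\in A_i$. A walk that
leaves vertex $0$ of lock $i$ at time $b$ can serve the whole lock during key
$i$.

\begin{lemma}\label{lem:key}
If $i\ne j$, a walk in a tree serves at most $W/B$ vertices of any one copy of
lock $j$ during key $i$.
\end{lemma}
\begin{proof}
Windows of the key that come from a range of $y$ consecutive integers span
less than $y$ units of time. The lock vertices served during them therefore
lie among $y$ consecutive integers.

If $i>j$, then $A_i$ is a union of $W/B^i$ ranges of $B^i$ consecutive
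integers. Among any $B^i$ consecutive integers, exactly $B^{i-1}$ have a zero
in position $j$. So at most $W/B$ vertices are served.

If $i<j$, let $i'=2q-1-i$. Then $A_i$ is covered by $Q/B^{i'+1}$ ranges of
$B^{i'}$ consecutive integers. Both $j$ and $2q-1-j$ are less than $i'$, so
any $B^{i'}$ consecutive integers include at most $B^{i'-2}$ elements of
$A_j$. So at most $Q/B^3=W/B$ vertices are served.
\end{proof}

\subsection{Hardness of $\Omega(\Gamma^{1/3})$ on trees}

\begin{theorem}\label{thm:hard}
For every fixed integer $B>28$, it is NP-hard to approximate \shared\ within
any factor less than $B/28$ on trees with $L=1$ and $\Gamma\le2B^3$. This
holds for both free and specified endpoints.
\end{theorem}
\begin{proof}
It is enough to treat free endpoints, since an algorithm for specified
endpoints can be run on all pairs $s,t$. Apply Lemma~\ref{lem:appoint} with
$\eps=1/B$.

\smallskip\noindent\emph{Encoding the types.} Let $\ell=\ceil{\log(2k)}$, and
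consider words of length $\ell$ over an alphabet of size $4^B$. The fraction
of words that agree with a given word in at least $\ell/B$ positions is at
most $2^\ell(4^B)^{-\ell/B}=2^{-\ell}$. So we can greedily choose a word for
each of the at most $2k$ types such that any two agree in fewer than $\ell/B$
positions. Number the $q=4^B\ell$ pairs (position, letter) from $0$ to $q-1$,
and call them \emph{symbols}. Each type now has $\ell$ symbols, and distinct
types share fewer than $\ell/B$. For fixed $B$, both the number of words and
$Q=B^{2q}$ are polynomial in $k$.

\smallskip\noindent\emph{The instance.} Let $M=4Q\ell$ and $T=6Mk$. Multiply
the edge lengths of the tree by $M$. For each point $x$ and each symbol $i$ of
its type, attach a copy of lock $i$ by an edge of length $Q$ from $x$ to its
vertex $0$. The number of lock vertices is $n_0=k\ell W$.

For each appointment $a$, divide $[2Ma,\,2Ma+M]$ into $\ell$ phases of length
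$4Q$, one for each symbol $i$ of its type. In the phase for $i$, place key
$i$, begun $Q$ time units into the phase. Finally, add a \emph{filler} window
$[y,y+\frac12]$ for each multiple $y$ of $B^3$ in $[0,T)$. All windows have
length $\frac12$ and begin at integers, and all gaps are shorter than $B^3$.
So $L=1$ and $\Gamma\le2B^3$. Doubling all lengths and times makes the data
integral.

\smallskip\noindent\emph{Yes-instances.} At time $2Ma$ the walk is at
$\psi(a)$. In each phase it serves the matching lock and returns, which takes
less than $4Q$ time units. It then has $2M(a'-a)-M\ge M(a'-a)$ time units to
reach $\psi(a')$ for the next appointment $a'$, and this suffices. So
$\opt\ge n_0$.

\smallskip\noindent\emph{No-instances.} Fix any walk. There are at most
$2k\le n_0/B$ vertices outside the locks. A filler window serves at most one
lock vertex, so the filler windows serve at most $T/B^3=24n_0/B$ of them.

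Lock vertices attached to different points are more than $M$ apart. Hence the
lock vertices served during the keys of an appointment $a$, if there are any,
are all attached to one point $\psi(a)$. For $a\ne a'$, the distances of the
unscaled tree satisfy
\[ M\,d(\psi(a),\psi(a'))\le2M|a-a'|+M\le3M|a-a'| . \]
By Lemma~\ref{lem:appoint}, the appointments on which $\psi$ preserves the
type reach at most $k/B$ points. Together they serve at most $n_0/B$ distinct
lock vertices.

Consider any other appointment $a$ in the domain of $\psi$. A key lasts less
than $Q$ time units, so it serves vertices of only one lock. Fewer than
$\ell/B$ keys of $a$ have a matching lock at $\psi(a)$, and each of these
serves at most $W$ lock vertices. By Lemma~\ref{lem:key}, each remaining key
serves at most $W/B$. So $a$ contributes at most $2\ell W/B$, and all such
appointments contribute at most $2n_0/B$.

In total, $\opt\le(1+24+1+2)\,n_0/B=28n_0/B$.
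\end{proof}

\subsection{Individual calendars}

The cube root depends on the calendar being shared. Suppose instead that each
vertex has its own nonempty calendar, and define $\Gamma$ from the longest gap
and the shortest window over all vertices.

\begin{prop}
With individual calendars and free endpoints, there is a polynomial time
$O(\alpha\Gamma)$ approximation. For each fixed, sufficiently large $\Gamma$,
approximation within $\Omega(\Gamma)$ is NP-hard on trees.
\end{prop}
\begin{proof}
Find a walk of length at most $T$ through at least $\opt/\alpha$ vertices,
ignoring the windows. Shift its times by a uniformly random amount in
$[-T,T]$. The windows of each vertex have total length at least
$T/(3\Gamma)$, so each visit lands in a window of its vertex with probability
at least $1/(6\Gamma)$. Pruning does at least as well as the best shift.

For the lower bound, apply Lemma~\ref{lem:appoint} with $\eps=1/B$, and let
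$T=3k$. Give each point the windows $[a,a+\frac12]$ for the appointments $a$
of its type. Give every vertex the filler windows $[y,y+\frac12]$ for the
multiples $y$ of $B$ in $[0,T)$. Then $\Gamma\le2B$. A yes-instance has
$\opt\ge k$. In a no-instance, each filler window serves at most two vertices.
Each other window serves at most one point, and by Lemma~\ref{lem:appoint}
these windows serve at most $k/B$ distinct points in all. So
$\opt\le7k/B+2$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Several questions remain open.
\begin{itemize}
\item With specified endpoints, can the ratio $O(\alpha\Gamma^{1/3})$ be
  reached in polynomial time when $\Gamma$ is part of the input? The exponent
  in our running time grows as $\log\log\Gamma$.
\item Our lower bound is for fixed $\Gamma$. When $\Gamma$ is unrestricted, is
  the $O(\log n)$ ratio of~\cite{BN} close to optimal even for a shared
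  calendar?
\item If the vertices use only $r$ different calendars, how does the best
  ratio move from $\Gamma^{1/3}$ to $\Gamma$ as $r$ grows?
\end{itemize}

\end{document}
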